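# Sharp Global Stability of Elliptic Forward Maps on Metric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strongly the solution of $(\kappa^2-\nabla\cdot(e^u\nabla))^\beta p=f$, $\beta\ge1$, on a connected compact metric graph with standard Kirchhoff conditions can respond to a change in $u$. For bounded sources, we prove that $u\mapsto p$ is globally Lipschitz in the supremum norm. Consider the graphs with at most $N$ edges whose total length is at most $\rho$ times their shortest edge. The worst Lipschitz constant over these graphs and all bounded sources, in units of $\kappa^{-2\beta}\|f\|_\infty$, is within universal factors of
$$\beta^{1/2}+\min\{N^{1/3}\beta^{1/6},\,(\log\rho)^{1/2}\}.$$
For square-integrable sources and $\|u\|_\infty\le M$, we show that the optimal growth of the constant is $e^{M/4}$. For bounded sources and noisy point observations, we deduce that the posterior is a Lipschitz function of the prior, without moment assumptions.

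## 1 Introduction

Diffusion in networks of wires or channels is described by differential equations on metric graphs [1]. Bolin, Li and Sanz-Alonso [2] formulated the Bayesian inverse problem of recovering the log-diffusion coefficient $u$ in
$$\bigl(\kappa^2-\nabla\cdot(e^u\nabla)\bigr)^\beta p=f\quad\text{on }\Gamma \tag{1.1}$$
from noisy measurements of $p$. As usual in function space [10], well-posedness rests on a stability estimate for the forward map $\mathcal F:u\mapsto p$. Theorem 4.1 of [2] states that, for $\beta\ge1$ and $f\in L^2(\Gamma)$,
$$\|\mathcal F(u_1)-\mathcal F(u_2)\|_\infty\le c(\beta,\|f\|_2,\Gamma)\,e^{(\beta+2)M}\|u_1-u_2\|_\infty,\qquad M:=\max_i\|u_i\|_\infty. \tag{1.2}$$
That theorem also covers the $H^1$ norm, which we do not consider here.

An error in $u$ is a relative error in the conductivity. This suggests a question that (1.2) leaves open. *If the conductivity of a network is misspecified by at most one percent everywhere, how wrong can the solution be, and which networks amplify the error most?*

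In Euclidean domains, estimates of type (1.2) are standard for elliptic problems [3], [4, Section 3.2], and fractional problems are studied in [5]. Their constants depend on bounds for the coefficient. For finite Markov chains, O'Cinneide [6] bounded the effect of relative errors on the stationary distribution by a factor that is linear in the number of states and independent of the transition probabilities. We are not aware of an earlier coefficient-independent bound for (1.1) in the supremum norm, or of a determination of how the constant depends on the graph.

We show that for bounded sources the exponential factor in (1.2) can be removed, and we find the worst-case order of the remaining constant. For fixed $\beta$, a network with $N$ edges can amplify errors by order $N^{1/3}$ and no more. This order is attained by planar graphs shaped like a Galton board. It requires edges of very different lengths: on equilateral graphs the amplification is $O(\sqrt{\beta+\log N})$.

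Two earlier ideas enter the proof. The logarithmic bound weights energies by a potential and controls them through the flux across level sets, as in the work of Schild, Rao and Srivastava on electrical flows [8]. The cube root comes from playing a second moment against the *spread* of a distribution, an idea from the solution of the maximum overhang problem by Paterson, Peres, Thorup, Winkler and Zwick [7]. Lemma 4.6 below is a counterpart of their Lemma 5.2 for differential equations on networks. A localization of this inequality gives the sharp dependence on $\beta$.

Section 2 collects background and Section 3 defines the optimal constant. Section 4 states and proves the main results, and Section 5 discusses open directions.

## 2 Background

This section fixes notation and recalls standard properties of diffusion operators.

### 2.1 Metric Graphs and Function Spaces

Throughout, $\Gamma$ is a connected metric graph with $N<\infty$ edges of finite lengths $\ell_e>0$. We write $|\Gamma|=\sum_e\ell_e$ and $\ell_{\min}=\min_e\ell_e$, and call $\rho=|\Gamma|/\ell_{\min}$ the *length ratio*. Unless indicated otherwise, integrals are over $\Gamma$ with respect to length, and $\|\cdot\|_q$ is the $L^q(\Gamma)$ norm. The space $H^1(\Gamma)$ consists of continuous functions whose edgewise derivative $v'$ is square integrable. The letters $C,c$ denote positive universal constants that may change from line to line.

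### 2.2 Quantum Graphs

For $u\in L^\infty(\Gamma)$, set $a=e^u$. Let $A=A_u$ be the nonnegative self-adjoint operator defined by
$$\int (Av)\,\phi=\int a v'\phi',\qquad \phi\in H^1(\Gamma). \tag{2.1}$$
Thus $Av=-(av')'$ on edges, and the outgoing fluxes $av'$ sum to zero at each vertex (the standard Kirchhoff condition).

Let $\mathcal D$ be the set of $v$ in the domain of $A$ with $Av\in L^\infty(\Gamma)$. For $v\in\mathcal D$, both $v$ and $av'$ are Lipschitz on each edge. The class $\mathcal D$ is closed under products and under composition with smooth functions $\Theta$, with
$$A(v\tilde v)=vA\tilde v+\tilde vAv-2av'\tilde v',\qquad A\Theta(v)=\Theta'(v)Av-\Theta''(v)\,a(v')^2. \tag{2.2}$$

The form (2.1) is a Dirichlet form and $A1=0$. Hence $e^{-tA}$ is *Markov*: it preserves positivity, constants and integrals. Set $K=K_u=(I+A_u)^{-1}$. For $\beta>0$,
$$K^\beta=\int_0^\infty e^{-tA}\,\gamma_\beta(dt), \tag{2.3}$$
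where $\gamma_\beta$ is the Gamma distribution with mean and variance $\beta$. In particular, $K^\beta$ is Markov.

## 3 Problem Formulation

Fix constants $\kappa>0$ and $\beta\ge1$. The solution of (1.1) is
$$\mathcal F(u)=\kappa^{-2\beta}K^\beta_{u-2\log\kappa}\,f, \tag{3.1}$$
so $\|\mathcal F(u)\|_\infty\le\kappa^{-2\beta}\|f\|_\infty$. This is the natural unit for errors in the solution.

**Definition 3.1 (Amplification Constant).** Let $\Lambda_\beta(\Gamma)\in[0,\infty]$ be the smallest constant such that
$$\|\mathcal F(u_1)-\mathcal F(u_2)\|_\infty\le\Lambda_\beta(\Gamma)\,\kappa^{-2\beta}\|f\|_\infty\|u_1-u_2\|_\infty$$
for all $u_1,u_2,f\in L^\infty(\Gamma)$.

By (3.1), this constant does not depend on $\kappa$.

**Remark 3.2.** The constant is unchanged if $u_1,u_2,f$ are restricted to $H^1(\Gamma)$, the parameter space of [2]. Indeed, approximate $u_1$, $u_2-u_1$ and $f$ almost everywhere by Lipschitz functions with no larger supremum norms. The resolvents converge strongly in $L^2(\Gamma)$, by the energy estimate and dominated convergence. So do their powers, by polynomial approximation. Finally, the supremum norm is lower semicontinuous under $L^2$ convergence.

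In the inverse problem, one observes $y=\mathcal G(u)+\text{noise}$. Here $\mathcal G(u)$ lists the values of $\mathcal F(u)$ at finitely many points, and the noise is $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. A prior $\mu$ on $C(\Gamma)$ gives the posterior
$$\mu^y(du)\propto e^{-\Phi(u;y)}\mu(du),\qquad \Phi(u;y)=\tfrac12\|\Sigma^{-1/2}(y-\mathcal G(u))\|^2.$$
We compare measures in the bounded Lipschitz distance $d_{\rm BL}(\mu,\tilde\mu)=\sup_\varphi\int\varphi\,d(\mu-\tilde\mu)$. The supremum is over $1$-Lipschitz functions $\varphi:C(\Gamma)\to[-1,1]$.

## 4 Stability Theory

We state the results in Subsection 4.1. The upper bound is proved in Subsection 4.2 and the lower bound in Subsection 4.3.

### 4.1 Main Results

Define
$$B=B(\beta,N,\rho):=\beta^{1/2}+\min\{N^{1/3}\beta^{1/6},\,(\log\rho)^{1/2}\}.$$

**Theorem 4.1 (Global Stability of the Forward Map).** *Let $\Gamma$ have $N$ edges and length ratio $\rho$, and let $\beta\ge1$. Then*
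$$\Lambda_\beta(\Gamma)\le CB. \tag{4.1}$$
*Moreover, if $f\in L^2(\Gamma)$ and $\|u_1\|_\infty,\|u_2\|_\infty\le M$, then*
$$\|\mathcal F(u_1)-\mathcal F(u_2)\|_\infty\le CB\,\kappa^{-2\beta}\bigl(|\Gamma|^{-1}+\kappa e^{M/2}\bigr)^{1/2}\|f\|_2\,\|u_1-u_2\|_\infty. \tag{4.2}$$

**Theorem 4.2 (Sharpness).** *Let $\beta\ge1$.*

*(i) Every $\Gamma$ satisfies $\Lambda_\beta(\Gamma)\ge c\beta^{1/2}$.*

*(ii) For all $N\ge1$ and $\rho\ge1$, there is a planar graph $\Gamma$ with at most $N$ edges, length ratio at most $\rho$ and degrees at most four, such that $\Lambda_\beta(\Gamma)\ge cB(\beta,N,\rho)$.*

**Remark 4.3.** The growth $e^{M/4}$ in (4.2) is optimal on every graph. Take $\kappa=1$, $u_1\equiv-M$ and $u_2\equiv1-M$. By Weyl's law [1], for large $M$ the number of eigenvalues of $A_0$ in $[e^M,4e^M]$ is at least $c|\Gamma|e^{M/2}$. Each gives an eigenvalue of $X=K_{u_1}^\beta-K_{u_2}^\beta$ that is bounded below by some $c_\beta>0$. Comparison with the Hilbert–Schmidt norm yields
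$$\|X\|_{L^2\to L^\infty}^2\ge|\Gamma|^{-1}\|X\|_{\rm HS}^2\ge c\,c_\beta^2e^{M/2}.$$

The well-posedness theory in [2] concerns perturbations of the data. A global Lipschitz bound also controls perturbations of the prior, by a standard argument (see [9]).

**Corollary 4.4 (Stability of the Posterior).** *Let $f\in L^\infty(\Gamma)$. For all Borel probability measures $\mu,\tilde\mu$ on $C(\Gamma)$ and all data with $\|y\|,\|\tilde y\|\le r$,*
$$d_{\rm BL}(\mu^y,\tilde\mu^{\tilde y})\le C_*\bigl(B\,d_{\rm BL}(\mu,\tilde\mu)+\|y-\tilde y\|\bigr),$$
*where $C_*$ depends only on $r$, $\Sigma$, the number of observations and $\kappa^{-2\beta}\|f\|_\infty$.*

*Proof.* By (3.1) and (4.1), there is a constant $C_1$, with the stated dependence, such that $e^{-\Phi}$ takes values in $[1/C_1,1]$, is $C_1B$-Lipschitz in $u$, and is $C_1$-Lipschitz in $y$. Let $\varphi$ be as in the definition of $d_{\rm BL}$, and write
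$$\int\varphi\,d\mu^y=\frac{\int\varphi e^{-\Phi}d\mu}{\int e^{-\Phi}d\mu}.$$
Replacing $(\mu,y)$ by $(\tilde\mu,\tilde y)$ changes the numerator and the denominator by at most $(1+C_1B)d_{\rm BL}(\mu,\tilde\mu)+C_1\|y-\tilde y\|$. Both denominators are at least $1/C_1$. ∎

### 4.2 Proof of the Upper Bound

We first prove two inequalities for fluxes. We then treat integer $\beta$ and deduce the fractional case.

#### 4.2.1 Two Flux Inequalities

For $v\in\mathcal D$, set $m(v)=\frac12\|Av\|_1$. Since $\int Av=0$, the positive and negative parts of $Av$ both have integral $m(v)$.

**Lemma 4.5 (Flux Across Level Sets).** *If $v\in\mathcal D$ and $\varphi:\mathbb R\to[0,\infty)$ is bounded, Borel and integrable, then*
$$\int\varphi(v)\,a(v')^2\le m(v)\int_{\mathbb R}\varphi.$$

*Proof.* In (2.1), take $\phi=\int_{-\infty}^{v}\varphi$, which has values in $[0,\int_{\mathbb R}\varphi]$. ∎

The next lemma limits how much a function can vary along wires that carry a large flux.

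**Lemma 4.6 (Interaction Inequality).** *Let $v,P\in\mathcal D$ with $v\ge0$, and let $m=m(v)$. Then*
$$\int(av')^2|P'|\le m^2(\max P-\min P)+m\int v|AP|. \tag{4.3}$$
*Consequently, for every $\sigma>0$,*
$$\int(av')^2|P'|\le4\sigma m^2+2m\int v\Bigl(|AP|+\frac{a(P')^2}{\sigma}\Bigr). \tag{4.4}$$

*Proof.* Let $\eta$ be a smooth even probability density supported in $[-1,1]$, and set
$$\eta_\delta=\delta^{-1}\eta(\cdot/\delta),\qquad Y_\delta(t)=\int_{-\infty}^t\eta_\delta,\qquad\Theta_\delta(t)=\int_0^t(2Y_\delta-1).$$
Then $\Theta_\delta$ is even, $0\le\Theta_\delta(t)\le|t|$, $|\Theta_\delta'|\le1$ and $\Theta_\delta''=2\eta_\delta$. Put $W=a(v')^2$. For $x,z\in\Gamma$, write $[v]=v(z)-v(x)$ and $[P]=P(z)-P(x)$. Consider
$$I_\delta=\iint W(x)\,a(z)P'(z)^2\,2\eta_\delta([P])\,Y_\delta([v])\,dz\,dx.$$

For fixed $x$, test $AP$ against $\Theta_\delta'([P])Y_\delta([v])$, and test $Av$ against $\Theta_\delta([P])\eta_\delta([v])$. Both identities contain the term $\int av'P'\,\Theta_\delta'([P])\eta_\delta([v])\,dz$. Subtracting them and integrating against $W(x)$ gives
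$$\begin{aligned}I_\delta={}&\iint W(x)\,AP(z)\,\Theta_\delta'([P])Y_\delta([v])-\iint W(x)\,Av(z)\,\Theta_\delta([P])\eta_\delta([v])\\&+\iint W(x)W(z)\,\Theta_\delta([P])\eta_\delta'([v]).\end{aligned}$$
The last integrand is antisymmetric in $(x,z)$, so its integral vanishes. Since $v\ge0$, Lemma 4.5 gives
$$\int W(x)Y_\delta([v])\,dx\le m\,(v(z)+\delta),\qquad\int W(x)\eta_\delta([v])\,dx\le m.$$
Keeping only the negative part of $Av$ in the second term, we obtain
$$I_\delta\le m\int(v+\delta)|AP|+m^2(\max P-\min P).$$

For a lower bound, let $x$ be an interior point of an edge at which $v$ and $P$ are differentiable and $P'(x)\ne0$. Assume also that $x$ is a Lebesgue point of $a(P')^2$. Restrict the inner integral to $z=x+\delta t$ with $|t|\le1/|P'(x)|$. As $\delta\to0$, the restricted integral tends to
$$a(x)P'(x)^2\int_{\mathbb R}2\eta(P'(x)t)\,Y_1(v'(x)t)\,dt=a(x)|P'(x)|,$$
because $Y_1(s)+Y_1(-s)=1$. Fatou's lemma gives $\liminf I_\delta\ge\int Wa|P'|$, which proves (4.3).

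To obtain (4.4), apply (4.3) to $\sigma\sin(P/\sigma)$ and $\sigma\cos(P/\sigma)$. Add the two results, using (2.2) and $|\sin|+|\cos|\ge1$. ∎

#### 4.2.2 Integer Orders

Fix $h\in L^\infty(\Gamma)$, and let $\partial_h$ denote the derivative in $u$ in the direction $h$. The form (2.1) depends smoothly on $u$, so $s\mapsto K_{u+sh}$ is continuously differentiable as a map into the bounded operators from $L^2(\Gamma)$ to $H^1(\Gamma)$. Its derivative satisfies
$$\int g\,\partial_hKf=-\int ha\,(Kg)'(Kf)'. \tag{4.5}$$

**Proposition 4.7 (Pointwise Sensitivity).** *For $\beta\ge1$ and $u,h,f\in L^\infty(\Gamma)$,*
$$|\partial_hK^\beta f|\le CB\,\|h\|_\infty\,\bigl(K^\beta(f^2)\bigr)^{1/2}\quad\text{on }\Gamma.$$

*Proof for $\beta=n\in\mathbb N$.* Let $g_0$ be a probability density bounded above and away from zero. Set
$$g_k=K^kg_0\quad(0\le k\le n),\qquad P_k=K^{n+1-k}f\quad(1\le k\le n+1).$$
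We may assume $f\neq0$ and normalize it so that $\int g_nf^2=1$. Sums over $k$ run from $1$ to $n$. For measurable $U\subset\Gamma$, define
$$S(U)=\sum_k\int_Ua|g_k'||P_k'|.$$
By (4.5) and the product rule, $|\int g_0\,\partial_hK^nf|\le\|h\|_\infty S(\Gamma)$. It suffices to prove $S(\Gamma)\le CB$. The proposition then follows by undoing the normalization and letting $g_0$ converge weakly to a point mass.

**Step 1: energy bounds.** We have $Ag_k=g_{k-1}-g_k$ and $AP_k=P_{k+1}-P_k$. By (2.2),
$$(I+A)(P_k^2)=P_{k+1}^2-(AP_k)^2-2a(P_k')^2.$$
Integrate against $g_k$. The left side becomes $\int g_{k-1}P_k^2$, so summation over $k$ telescopes. Together with Cauchy–Schwarz, this gives
$$\sum_k\int g_k\bigl((AP_k)^2+2a(P_k')^2\bigr)\le1,\qquad\sum_k\int g_k|AP_k|\le\sqrt n. \tag{4.6}$$

Next, define
$$G=\sum_kg_k,\qquad b=\log G,\qquad r_k=g_k/G,\qquad\theta_k=(\log r_k)'.$$
Then $g_k'=g_k(b'+\theta_k)$ and $\sum_kg_k\theta_k=0$. Therefore $\sum_kg_k\theta_k^2=\sum_kg_k'\theta_k$, and (2.1) gives
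$$\begin{aligned}\sum_k\int ag_k\theta_k^2&=\sum_k\int(g_{k-1}-g_k)\log r_k\\&=\int g_0\log r_1+\sum_{k<n}\int g_k\log\frac{g_{k+1}}{g_k}+\int g_n\log\frac G{g_n}\le\log n.\end{aligned} \tag{4.7}$$
The last step uses $r_1\le1$, Jensen's inequality and $\int G=n$.

**Step 2: reduction to the single function $G$.** Set
$$\omega=\sum_kr_k|aP_k'|,\qquad T(U)=\int_U|G'|\,\omega,\qquad\nu(U)=\int_UaG(b')^2.$$
The function $\omega$ is Lipschitz on each edge, and
$$|G'|\,\omega=\sum_kag_k|b'||P_k'|,\qquad G|\omega'|\le\sum_kg_k\bigl(a|\theta_k||P_k'|+|AP_k|\bigr).$$
Cauchy–Schwarz, (4.6) and (4.7) now yield
$$|S(U)-T(U)|\le\sqrt n,\qquad T(U)\le\nu(U)^{1/2},\qquad\int G|\omega'|\le2\sqrt n. \tag{4.8}$$
Since $AG=g_0-g_n$, we have $m(G)\le1$. Hence Lemma 4.5 gives
$$\nu(\{b\in I\})\le|I|\quad\text{for bounded Borel }I\subset\mathbb R. \tag{4.9}$$

Let $J$ be an open interval within an edge on which $aG'$ does not vanish. Then $G$ is monotone on $J$. Its *top part* $J^+=\{x\in J:G(x)>\frac12\sup_JG\}$ satisfies
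$$\int_{J^+}|b'|\le1,\qquad\nu(J^+)\le\sup_J|aG'|,\qquad T(J)\le3T(J^+)+\int_JG|\omega'|. \tag{4.10}$$
The first two bounds hold because $b$ varies by at most $\log2$ on $J^+$.

For the third, suppose $J^+\ne J$, so that $\int_{J^+}|G'|=\frac12\sup_JG$. A minimizer $x_0$ of $\omega$ on $\overline{J^+}$ then satisfies $G(x_0)\omega(x_0)\le2T(J^+)$. Integration by parts from $x_0$ to the end of $J$ where $G$ is smallest gives
$$T(J\setminus J^+)\le G(x_0)\omega(x_0)+\int_JG|\omega'|.$$
This proves (4.10).

**Step 3: the bound in terms of $\rho$.** Let $t_*=n/\ell_{\min}$ and $U=\{G>t_*\}$. Testing $AG$ against $\log_+(t_*/G)$ and using Jensen's inequality, we find
$$\nu(\Gamma\setminus U)=\int(g_n-g_0)\log_+\frac{t_*}G\le\int g_n\log\Bigl(1+\frac{t_*}{g_n}\Bigr)\le\log(1+n\rho).$$

Let $J$ range over the components of $U\cap\{aG'\ne0\}$ within open edges. Since $\int G=n$, we have $|U|<\ell_{\min}$. Each $J$ therefore has an endpoint $x_J$ in the interior of its edge, at which $aG'=0$ or $G=t_*$. If $aG'(x_J)\ne0$, then
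$$|aG'(x_J)|=\lim_{\delta\to0}\frac1\delta\int_{J\cap\{G<t_*+\delta\}}a(G')^2.$$
Fatou's lemma and Lemma 4.5 give $\sum_J|aG'(x_J)|\le1$. It follows that
$$\sum_J\sup_J|aG'|\le1+\|AG\|_1\le3.$$
Summing (4.10) over $J$ and using (4.8), we obtain $T(U)\le3\sqrt3+2\sqrt n$. Combining the estimates on $U$ and its complement gives
$$S(\Gamma)\le C\bigl(\sqrt n+\sqrt{\log\rho}\bigr). \tag{4.11}$$

**Step 4: one top part per edge.** Now let $J$ range over all components of $\{aG'\ne0\}$ within open edges. Let $U_1$ be the union of the top parts of those $J$ that are entire edges. Let $U_0$ be the union of the remaining top parts.

Each remaining $J$ has an endpoint at which $aG'=0$, so $\nu(U_0)\le\|AG\|_1\le2$. By (4.8) and (4.10),
$$S(\Gamma)\le3S(U_1)+C\sqrt n,\qquad\int_{U_1}|b'|\le N. \tag{4.12}$$

**Step 5: localization in the values of $b$.** By (4.7), the function
$$R=\sum_k\bigl(|Ag_k|+ag_k\theta_k^2\bigr)$$
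has integral at most $3n$. Set $t_0=\min b$. Recursively, let $t_j$ be the largest $t\le\max b$ with $\int_{\{t_{j-1}<b<t\}}R\le1$, and stop upon reaching $\max b$. Before the last step we have $\int_{\{t_{j-1}<b\le t_j\}}R\ge1$, so there are at most $3n+1$ steps.

Let $Z$ be the set where $b$ is within distance one of some $t_j$. By (4.8) and (4.9),
$$S(Z)\le C\sqrt n. \tag{4.13}$$
The rest of $\Gamma$ is the union of the sets $Z_j=\{t_{j-1}+1<b<t_j-1\}$, and we discard the empty ones.

Choose smooth cutoffs $0\le\zeta_j\le1$ that are supported in $(t_{j-1},t_j)$, equal one on $[t_{j-1}+1,t_j-1]$, and satisfy $|\zeta_j'|+|\zeta_j''|\le C$. Set
$$v_{jk}=\zeta_j(b)g_k\in\mathcal D,\qquad m_{jk}=m(v_{jk}).$$
By (2.2), with $\zeta_j$ and its derivatives evaluated at $b$,
$$Av_{jk}=\zeta_jAg_k+\zeta_j'r_kAG-(\zeta_j'+\zeta_j'')\,ag_k(b')^2-2\zeta_j'\,ag_kb'\theta_k.$$
Sum the absolute values over $k$, using $|AG|\le R$ and $2|b'\theta_k|\le(b')^2+\theta_k^2$. The result is at most $CR$ on $\{t_{j-1}<b<t_j\}$, plus $CaG(b')^2$ where $b$ lies in one of the two unit transition intervals. The choice of $t_j$ and (4.9) imply
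$$\sum_km_{jk}\le C\quad\text{for every }j. \tag{4.14}$$

**Step 6: large and small fluxes.** Fix $\varepsilon>0$, and let
$$H_{jk}=\{x\in Z_j:|ag_k'|>\varepsilon m_{jk}\}.$$
On $Z_j$ we have $g_k=v_{jk}$. If $m_{jk}=0$, then $v_{jk}$ is constant and $H_{jk}$ is null. Otherwise, (4.4) gives
$$\int_{H_{jk}}a|g_k'||P_k'|\le\frac1\varepsilon\Bigl(4\sigma m_{jk}+2\int v_{jk}\bigl(|AP_k|+\sigma^{-1}a(P_k')^2\bigr)\Bigr).$$
Take $\sigma=n^{-1/2}$. Since $\sum_jv_{jk}\le g_k$ and $\sum_{j,k}m_{jk}\le Cn$, (4.6) yields
$$\sum_{j,k}\int_{H_{jk}}a|g_k'||P_k'|\le C\sqrt n/\varepsilon. \tag{4.15}$$

It remains to treat the sets $L_k=U_1\cap\bigcup_j(Z_j\setminus H_{jk})$. By (4.14), $\sum_k\mathbf 1_{L_k}|ag_k'|\le C\varepsilon$ pointwise. Also,
$$\frac{a(g_k')^2}{g_k}=ag_k(b'+\theta_k)^2\le2|ag_k'||b'|+ag_k\theta_k^2.$$
By (4.7) and (4.12), we get $\sum_k\int_{L_k}a(g_k')^2/g_k\le C\varepsilon N+\log n$. Cauchy–Schwarz and (4.6) then give
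$$\sum_k\int_{L_k}a|g_k'||P_k'|\le(C\varepsilon N+\log n)^{1/2}. \tag{4.16}$$

Combining (4.12), (4.13), (4.15) and (4.16), we conclude that
$$S(\Gamma)\le C\bigl(\sqrt n+\sqrt n/\varepsilon+\sqrt{\varepsilon N}\bigr).$$
The choice $\varepsilon=(n/N)^{1/3}$ gives $S(\Gamma)\le C(\sqrt n+N^{1/3}n^{1/6})$. With (4.11), this proves $S(\Gamma)\le CB$. ∎

#### 4.2.3 Fractional Orders

*Proof of Proposition 4.7 for $\beta=n+s$, with $n\in\mathbb N$ and $0<s<1$.* The resolvent formula for fractional powers can be written as
$$K_u^s=\frac{\sin\pi s}{\pi}\int_0^\infty K_{u-\log(1+t)}\,\frac{dt}{t^s(1+t)}.$$
This is an average with respect to a probability measure. The estimate for order one is uniform in $u$, so we may differentiate under the integral. Jensen's inequality gives
$$|\partial_hK^sf|\le CB(1,N,\rho)\|h\|_\infty\bigl(K^s(f^2)\bigr)^{1/2}.$$
Now write
$$\partial_hK^\beta f=(\partial_hK^n)K^sf+K^n(\partial_hK^s)f.$$
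For the first term, use the integer case and $(K^sf)^2\le K^s(f^2)$. For the second, use $K^n\sqrt g\le\sqrt{K^ng}$ for $g\ge0$. Since $B$ increases with $\beta$, both terms satisfy the required bound. ∎

*Proof of Theorem 4.1.* Integrating Proposition 4.7 along the segment from $u_1-2\log\kappa$ to $u_2-2\log\kappa$ proves (4.1).

Under the hypothesis of (4.2), we have $a\ge\kappa^{-2}e^{-M}$ along this segment. For $v\in H^1(\Gamma)$, integration of $(v^2)'$ along a simple path gives
$$\|v\|_\infty^2\le|\Gamma|^{-1}\|v\|_2^2+2\|v\|_2\|v'\|_2\le\bigl(|\Gamma|^{-1}+\kappa e^{M/2}\bigr)\int\bigl(v^2+a(v')^2\bigr).$$
For $v=Kg$, the last integral equals $\int gv\le\|g\|_1\|v\|_\infty$. Taking $g=K^{\beta-1}(f^2)$, we obtain
$$\|K^\beta(f^2)\|_\infty\le\bigl(|\Gamma|^{-1}+\kappa e^{M/2}\bigr)\|f\|_2^2.$$
Proposition 4.7 now gives (4.2) for bounded $f$. The general case follows by density. ∎

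### 4.3 Proof of the Lower Bound

We construct nearby coefficients whose diffusions travel at different speeds. By (2.3), the relevant time is about $\beta$, and the fluctuations will have order $\sqrt\beta$. A difference in speed of order $\beta^{-1/2}$ is therefore visible in the solution.

Fix $\beta\ge1$ and $Q\ge1$. Call a Lipschitz function $\psi$ on $\Gamma$ a *coordinate of speed $\lambda\in(0,1]$ for $u$* if, on an open set containing $\{|\psi|\le3\beta\}$, it satisfies the Kirchhoff condition and
$$(a\psi')'=\lambda,\qquad a(\psi')^2\le Q.$$

**Lemma 4.8 (Separation of Speeds).** *There is a constant $D=D(Q)$ with the following property. For $i=1,2$, let $\psi_i$ be a coordinate of speed $\lambda_i$ for $u_i$. Suppose that $\psi_1,\psi_2$ have a common zero, that $\|\psi_1-\psi_2\|_\infty\le Q$, and that $|\lambda_1-\lambda_2|\ge D\beta^{-1/2}$. Then*
$$\Lambda_\beta(\Gamma)\,\|u_1-u_2\|_\infty\ge\tfrac12.$$

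*Proof.* Set $\sigma=D\sqrt\beta/6$. The hypothesis on the speeds implies $\sigma\le\beta$. Fix a smooth $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$.

We drop the index $i$ for the moment. For $0\le t\le2\beta$, the function $\phi_t=\chi((\psi-\lambda t)/\sigma)$ is supported in $\{|\psi|\le3\beta\}$ and belongs to $\mathcal D$. The terms containing $\chi'$ cancel in $\partial_t\phi_t-A\phi_t$, so
$$|\partial_t\phi_t-A\phi_t|\le CQ/\sigma^2.$$
Differentiating $e^{-tA}\phi_t$ in $t$ therefore gives $e^{-tA}\phi_t\ge\phi_0-CQt/\sigma^2$.

Let $f=\mathbf 1_{\{|\psi-\lambda\beta|\le2\sigma\}}$. Then $f\ge\phi_t$ whenever $|t-\beta|\le\sigma$. By (2.3) and Chebyshev's inequality,
$$K^\beta f\ge1-CQ\beta/\sigma^2\quad\text{on }\{|\psi|<\sigma/2\}.$$

Choose $D>3Q$ so large that the right side is at least $3/4$. The two indicators $f_1,f_2$ have disjoint supports, because $|\lambda_1-\lambda_2|\beta\ge6\sigma>4\sigma+Q$. Near the common zero, we thus have $K_{u_1}^\beta f_1\ge3/4$ and $K_{u_2}^\beta f_1\le1-K_{u_2}^\beta f_2\le1/4$. ∎

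*Proof of Theorem 4.2.* The operators $K^\beta$ are contractions on $L^\infty(\Gamma)$, so telescoping gives $\Lambda_{j\beta}\le j\Lambda_\beta$ for $j\in\mathbb N$. Since $B$ increases with $\beta$, it suffices to treat $\beta$ above a universal constant.

**(i) An arbitrary graph.** Let $z_0=e^{-4\beta}\ell_{\min}/4$. Let $z$ be the distance to the vertex set, truncated to the interval $[z_0e^{-4\beta},z_0e^{4\beta}]$. For $a=\lambda z^2$, the function $\psi=\log(z/z_0)$ is a coordinate of speed $\lambda$ with $Q=1$.

Take $\lambda_1=1$ and $\lambda_2=1-D\beta^{-1/2}$. For large $\beta$ we have $\|u_1-u_2\|_\infty\le2D\beta^{-1/2}$, and Lemma 4.8 proves (i).

**(ii) A Galton board.** Let $w\ge2$ be an integer and $L=\lceil4\beta w^2\rceil$. The vertices are the integer pairs $(l,s)$ with $|l|\le L$, $0\le s\le w$ and $l+s$ even. Join $(l,s)$ to $(l+1,s\pm1)$ whenever the latter is a vertex, and assign the edge the corresponding sign.

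Set $\xi_s=1+s/w$. The edge between rows $l,l+1$ and columns $s-1,s$ receives the length and constant coefficient
$$\ell_e=3^l\xi_s,\qquad a_e=3^lw^2(1\pm\varepsilon)\,\ell_e,$$
according to its sign, where $0\le\varepsilon\le1/w$. The graph is connected and planar, has degrees at most four, and does not depend on $\varepsilon$. It has $2Lw\le10\beta w^3$ edges, and the logarithm of its length ratio is at most $C\beta w^2$.

We seek a coordinate that is quadratic on edges, with $a\psi''=\lambda$ and vertex values
$$\psi(l,s)=w^{-2}(l+d_1+\dots+d_s).$$
The outgoing flux at a vertex $x$ along an edge to $\tilde x$ is $(a_e/\ell_e)(\psi(\tilde x)-\psi(x))-\lambda\ell_e/2$. After division by $2\cdot3^{l-1}$, the Kirchhoff condition at $(l,s)$ with $|l|<L$ becomes
$$\mathbf 1_{s<w}\bigl[(2+\varepsilon)d_{s+1}+1+2\varepsilon-\lambda\xi_{s+1}\bigr]+\mathbf 1_{s>0}\bigl[-(2-\varepsilon)d_s+1-2\varepsilon-\lambda\xi_s\bigr]=0.$$

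Put $q=(2+\varepsilon)/(2-\varepsilon)$. Let $X_s=(2-\varepsilon)q^sd_s$ for $1\le s\le w$, and $X_0=X_{w+1}=0$. The conditions read, for $0\le s\le w$,
$$X_s-X_{s+1}=q^s\bigl[\mathbf 1_{s<w}(1+2\varepsilon-\lambda\xi_{s+1})+\mathbf 1_{s>0}(1-2\varepsilon-\lambda\xi_s)\bigr]. \tag{4.17}$$
They can be solved exactly when the right sides sum to zero. Since $(1-q)/(1+q)=-\varepsilon/2$, this happens for
$$\lambda=\lambda(\varepsilon)=\frac{1-\varepsilon^2}{\bar\xi(\varepsilon)},\qquad\bar\xi(\varepsilon)=\frac{\sum_{s=1}^wq^s\xi_s}{\sum_{s=1}^wq^s}\in[1,2].$$

We next verify the hypotheses of Lemma 4.8. We have $\varepsilon\le\log q\le2\varepsilon$, so $1\le q^s\le e^2$. Summing (4.17) gives $|d_s|\le Cw$. Thus the values of $\psi$ at the two ends of an edge differ by at most $C/w$. Since $w^2/4\le a_e/\ell_e^2\le2w^2$, on every edge between rows $l$ and $l+1$ we get
$$\ell_e|\psi'|\le C/w,\qquad a(\psi')^2\le C,\qquad|\psi-l/w^2|\le C.$$
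For large $\beta$, the vertices in rows $\pm L$ therefore lie outside $\{|\psi|\le3\beta\}$. Hence $\psi$ is a coordinate of speed $\lambda(\varepsilon)$. The coordinates for different $\varepsilon$ all vanish at $(0,0)$ and differ by at most $C$, so $Q$ can be chosen universal.

Finally, we compare speeds. The derivative of $\bar\xi$ with respect to $\log q$ is $w^{-1}$ times the variance of $s$ under the weights proportional to $q^s$ on $\{1,\dots,w\}$. Each normalized weight is at least $e^{-2}/w$, so this variance is at least $e^{-2}(w^2-1)/12$. Consequently,
$$\lambda(0)-\lambda(\varepsilon)\ge\frac{\bar\xi(\varepsilon)-\bar\xi(0)}4\ge c_0w\varepsilon$$
for a universal $c_0>0$.

Choose $\varepsilon=D/(c_0w\sqrt\beta)$, which is at most $1/w$ for large $\beta$. The log-coefficients for the parameters $0$ and $\varepsilon$ differ by at most $2\varepsilon$. Lemma 4.8 gives
$$\Lambda_\beta(\Gamma)\ge cw\sqrt\beta.$$

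Given $N$ and $\rho$, take
$$w=\bigl\lfloor c_1\beta^{-1/2}\min\{N^{1/3}\beta^{1/6},(\log\rho)^{1/2}\}\bigr\rfloor$$
with a sufficiently small universal $c_1$. If $w\ge2$, the board has at most $N$ edges and length ratio at most $\rho$, and $w\sqrt\beta\ge cB$. If $w<2$, then $B\le C\sqrt\beta$, and part (i) applied to an interval completes the proof. ∎

## 5 Conclusions

For bounded sources and $\beta\ge1$, the forward map of (1.1) is globally Lipschitz in the supremum norm, however large the contrast of the coefficient. We have determined its worst-case constant up to universal factors, jointly in the order of the equation, the number of edges and the length ratio.

Three questions remain open:

1. Can $\Lambda_\beta(\Gamma)$ be characterized, up to constants, for each individual graph?
2. What is the sharp order for trees, or for graphs with a prescribed number of cycles?
3. How large is the sensitivity at a typical draw from a Whittle–Matérn prior? Our extremal coefficients have very high contrast, so the typical value may be much smaller.
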